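# Logarithmic Worst-Case Rates for Variational Inequalities and Equilibrium Problems under Varying Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract** We study Halpern-type iterations that combine finitely many averaged mappings and equilibrium resolvents having a common fixed point in a Hilbert space. The weights and resolvent parameters may change at every step. Call a run of steps $D$-balanced if, for each mapping, the sums of weight times resolvent parameter over any two subintervals of equal length differ by at most $D$. Suppose that the resolvent parameters stay in a compact positive interval and that each mapping receives a fixed positive weight at bounded gaps. After $m$ steps that are $D$-balanced and have anchor coefficients at most $1/m$, we prove that the squared residual is $O((\log m)^{-c/D})$. For every sufficiently large $D$ we prove a worst-case lower bound of order $(\log m)^{-K/D}$, with no restriction on the dimension. Thus the worst-case residual tends to zero exactly when $D=o(\log\log m)$. It follows that the hypotheses of a theorem of Saechou and Kangtunyakarn yield no uniform rate. It also follows that sweeps through sufficiently many firmly nonexpansive mappings, in arbitrarily changing order, have a logarithmic worst-case rate.

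**MSC:** 47J25; 47J20; 47H09; 47H05

**Keywords:** variational inequality; equilibrium problem; Halpern iteration; rate of asymptotic regularity; balanced sequence

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $F(T)$ is the fixed point set of $T$. We call $T:C\to C$ *averaged with constant* $\sigma\in(0,1]$ if
$$\|Tx-Ty\|^2\le\|x-y\|^2-\sigma\|(I-T)x-(I-T)y\|^2,\qquad\forall x,y\in C.\tag{1.1}$$
For $\sigma=1$ these are the *firmly nonexpansive* mappings. A mapping $A:C\to H$ is *$\eta$-inverse strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\eta\|Ax-Ay\|^2$ on $C$. For such an $A$, and for a bifunction $F:C\times C\to\mathbb R$, write
$$VI(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0\ \ \forall y\in C\},\qquad EP(F)=\{x\in C:F(x,y)\ge0\ \ \forall y\in C\}.$$
All bifunctions satisfy the usual conditions (A1)–(A4), and $T_r$ denotes the resolvent. Both are recalled in Section 2.

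Using the combination of variational inequalities from [2], Saechou and Kangtunyakarn stated the following theorem. We number the iterates from $0$.

**Theorem 1.1.** [1, Theorem 3.1] *Let $A,B$ be $\eta$-inverse strongly monotone, let $F_1,\dots,F_N$ have resolvents $T^i_r$, and let $\mathbb F=VI(C,A)\cap VI(C,B)\cap\bigcap_iEP(F_i)\neq\emptyset$. For $u,x_0\in C$ and $a\in(0,1)$, let*
$$x_{n+1}=\alpha_nu+\beta_nP_C\big(I-\lambda(aA+(1-a)B)\big)x_n+\gamma_n\sum_{i=1}^Na_iT^i_{r_n}x_n,\tag{1.2}$$
*where $\alpha_n,\beta_n,\gamma_n\ge0$ have sum $1$. Assume:*

(i) *$\alpha_n\to0$ and $\sum\alpha_n=\infty$;*
(ii) *$\beta_n,\gamma_n$ lie in a compact subset of $(0,1)$;*
(iii) *$a_i>0$ and $\sum a_i=1$;*
(iv) *$r_n$ lies in a compact subset of $(0,\infty)$;*
(v) *$0<\lambda<2\eta$;*
(vi) *$\{\alpha_n\},\{\beta_n\},\{\gamma_n\}$ have bounded variation.*

*Then $x_n\to P_{\mathbb F}u$.*

The key estimate [1, (3.11)] contains the term $|r_n-r_{n-1}|$, which (i)–(vi) do not control. This does not endanger convergence, since Halpern's method for strongly nonexpansive sequences needs no variation condition [4]. But [1] ends by comparing speeds of convergence, and for speed the variation of $r_n$ turns out to be decisive. We ask how much the parameters may vary before every guarantee on the $n$-th iterate is lost.

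Consider the more general scheme
$$x_{n+1}=\alpha_nu+(1-\alpha_n)\sum_{i=1}^Nw^i_nT^i_{r^i_n}x_n,\qquad \alpha_n\in[0,1],\quad w_n^i\ge0,\quad\sum_iw^i_n=1.\tag{1.3}$$
Each $T^i$ is of one of two kinds:

- the resolvent family of a bifunction, with $r_n^i\in[r_*,r^*]$, where $0<r_*\le1\le r^*$;
- a single mapping satisfying (1.1), in which case $r^i_n=1$.

We assume that there is a common fixed point $z$, and put
$$R=\max\{\|u-z\|,\|x_0-z\|\},\qquad\rho(x)=\max_i\|x-T^i_1x\|.$$
The distance to the limit may tend to zero arbitrarily slowly even for projections onto subspaces (see [11]), so we measure the residual $\rho$. A choice of parameters has a *uniform rate* if $\rho(x_n)/R\to0$ uniformly over all spaces and problems with the given constants.

Uniform rates for Halpern's iteration go back to Leuştean [5]. For constant positive weights, constant resolvent parameters and suitable $\alpha_n$, the bounds of Sabach and Shtern [6] and Lieder [7] give $\rho(x_n)^2=O(R^2/n)$. Cheval [8] and Firmino and Leuştean [9] obtain rates for varying mappings under summability conditions on the variation. Barros et al. [10] obtain rates under error bounds. For projections, polynomial rates are known in a fixed cyclic order [11], and in expectation for a random order [12, 13]. None of these results covers general deterministic parameters of unbounded variation. The relevant quantity there is the following.

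**Definition 1.2.** Put $\omega^i_n=w^i_nr^i_n$. A run of consecutive steps is *$D$-balanced* if
$$\Big|\sum_{k\in I}\omega^i_k-\sum_{k\in I'}\omega^i_k\Big|\le D$$
for every $i$ and all subintervals $I,I'$ of the run that have equal length.

In this paper we show that the worst value of $\rho^2/R^2$ after $m$ steps that are $D$-balanced and have $\alpha_k\le1/m$ lies between
$$c(\log m)^{-K/D}\qquad\text{and}\qquad K(\log m)^{-c/D}.$$
The upper bound (Theorem 3.1) requires every mapping to receive a fixed positive weight at bounded gaps. The lower bound (Theorem 3.3) holds for $D\ge D_0$. It uses one variational inequality, one equilibrium problem and only two parameter values, in a dimension that grows with $m$. Section 4 applies both bounds to (1.2) and to sweeps in changing order.

Several of our tools are borrowed. Comparison with late iterates is due to Shamir and Zhang [14]. Comparison of two resolvent schemes is in the spirit of Kobayashi [15], and the final iteration in Theorem 3.1 is Widman's hole-filling argument [16]. The lower bound uses resonant averaging [17], interpolation of monotone operators [18] and their enlargements [19].

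## 2. Preliminaries

The conditions on a bifunction are:

(A1) $F(x,x)=0$;
(A2) $F(x,y)+F(y,x)\le0$;
(A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1.** [3] *For $r>0$ and $x\in H$ there is exactly one $T_rx\in C$ such that $F(T_rx,y)+\frac1r\langle y-T_rx,T_rx-x\rangle\ge0$ for all $y\in C$. The mapping $T_r$ is firmly nonexpansive and $F(T_r)=EP(F)$.*

Adding two defining inequalities and using (A2) gives
$$\Big\langle\frac{x-T_rx}r-\frac{y-T_sy}s,\;T_rx-T_sy\Big\rangle\ge0.\tag{2.1}$$
For $x=y$ this yields $\|T_rx-T_sx\|\le|1-s/r|\,\|x-T_rx\|$. Hence the numbers $\|x-T_rx\|$, $r\in[r_*,r^*]$, are comparable. If $C=H$ and $M$ is inverse strongly monotone, then $F(x,y)=\langle Mx,y-x\rangle$ satisfies (A1)–(A4) and $T_r=(I+rM)^{-1}$.

**Lemma 2.2.** [1, 2, 20] *In Theorem 1.1, the mapping $P_C(I-\lambda(aA+(1-a)B))$ is averaged with a constant depending only on $\lambda/\eta$. Its fixed point set is $VI(C,A)\cap VI(C,B)$.*

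Thus (1.2) is a case of (1.3).

**Lemma 2.3.** (Kirszbraun) *A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*

**Lemma 2.4.** *Let $(P_t,\xi_t)$, $0\le t<n$, be pairs of vectors in a Euclidean space $H_0$, and let $\varepsilon_t>0$. Suppose that*
$$\langle\xi_t,P_t\rangle\ge-\varepsilon_t,\qquad\langle\xi_t-\xi_{t'},P_t-P_{t'}\rangle\ge-\varepsilon_t\quad(t'<t).\tag{2.2}$$
*Then there is an inverse strongly monotone $M$ on $H=H_0\oplus\mathbb R^n$ with $M0=0$ such that*
$$\|(I+rM)^{-1}x-P_t\|^2\le\|x-(P_t+r\xi_t)\|^2+4r\varepsilon_t,\qquad\forall x\in H,\ r>0.\tag{2.3}$$

*Proof.* Choose orthogonal $f_t\in\mathbb R^n$ with $\|f_t\|^2=2\varepsilon_t$. By (2.2), the pairs $(P_t+f_t,\xi_t+f_t)$, $(P_t-f_t,\xi_t-f_t)$ and $(0,0)$ form a strictly monotone set. Being finite, it is the graph of a $\delta$-inverse strongly monotone mapping $M$ for some $\delta>0$. This means that $I-2\delta M$ is nonexpansive, so Lemma 2.3 extends $M$ to $H$.

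Averaging the monotonicity inequalities for the two signs gives $\langle Mp-\xi_t,p-P_t\rangle\ge-2\varepsilon_t$ for all $p$. For $p=(I+rM)^{-1}x$ we have $x-(P_t+r\xi_t)=(p-P_t)+r(Mp-\xi_t)$. Squaring gives (2.3). ∎

## 3. Main Results

**Theorem 3.1.** *Let $\{x_n\}$ be generated by (1.3), and let $n\ge m\ge3$ and $D\ge1$. Suppose that the steps $n-m,\dots,n-1$ satisfy the following conditions:*

(i) *$\alpha_k\le1/m$;*
(ii) *in any $N_*$ consecutive steps, each $i$ has $w^i_k\ge w_*>0$ at least once;*
(iii) *they are $D$-balanced.*

*Then*
$$\rho(x_n)^2\le KR^2(\log m)^{-c/D},$$
*where $c,K>0$ depend only on $N,\sigma,r_*,r^*,w_*,N_*$.*

*Proof.* Normalize so that $z=0$ and $R=1$. All iterates then lie in the unit ball, and we may assume that $m$ is large. The value of $K$ may change from line to line.

*Step 1. Energy estimates.* Let $m'=\lfloor\sqrt m\rfloor$. Deleting the anchor from the last $m'$ steps changes $x_n$ by at most $2/\sqrt m$, and $\rho$ is $2$-Lipschitz. So we consider only these steps and assume $\alpha_t=0$. Put
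$$\xi^i_t=\frac{x_t-T^i_{r^i_t}x_t}{r^i_t},\qquad\delta_t^2=\sum_iw^i_t\|x_t-T^i_{r^i_t}x_t\|^2.$$
Then $x_{t+1}=x_t-\sum_i\omega^i_t\xi^i_t$, and
$$\|x_{t+1}-x_t\|\le\delta_t,\qquad\omega^i_t\|\xi^i_t\|\le\delta_t,\qquad\omega^i_t\|\xi^i_t\|^2\le K\delta_t^2.\tag{3.1}$$
For $y\in C$ with $\|y\|\le1$, convexity and (1.1) give
$$\|x_{t+1}-y\|^2\le\|x_t-y\|^2-\sigma\delta_t^2+K\rho(y).\tag{3.2}$$
With $y=0$ we obtain $\sum\delta_t^2\le1/\sigma$. By (ii) and (3.1),
$$\rho(x_t)\le K\sum_{k=t-N_*}^{t-1}\delta_k.\tag{3.3}$$

*Step 2. Comparison of the orbit with its shift.* Let $h\ge0$ and $n-m'+h\le t_0\le t_1\le n$. Put $E=\sum_{t_0-h\le t<t_1}\delta_t^2$. We show that
$$\|x_{t_1}-x_{t_1-h}\|^2\le2\|x_{t_0}-x_{t_0-h}\|^2+KDE.\tag{3.4}$$
Let a prime denote delay by $h$, so that $x'_t=x_{t-h}$, and put $v_t=x_t-x_t'$. Then
$$\|v_{t_1}\|^2\le\|v_{t_0}\|^2+4E-2\sum_i\sum_{t_0\le t<t_1}\big(\omega^i_t\langle\xi^i_t,v_t\rangle-\omega'^{\,i}_t\langle\xi'^{\,i}_t,v_t\rangle\big).\tag{3.5}$$

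Fix $i$ and omit it from the notation. Starting at $0$, lay consecutive intervals $I_t$ of lengths $\omega_t$, $t_0\le t<t_1$, on the real line. Do the same with intervals $I'_t$ of lengths $\omega'_t$. Let $\pi_{ts}$ be the length of $I_t\cap I'_s$.

By (iii), corresponding endpoints differ by at most $D$. By (ii), any $N_*$ consecutive intervals have total length at least $w_*r_*$. Therefore $\pi_{ts}>0$ implies $|t-s|\le KD$. Also, every interval with index below $t_1-KD$ is covered by the other family.

Let $P_t=T_{r_t}x_t$ for a resolvent and $P_t=x_t$ otherwise. By (2.1), or by the monotonicity of $I-T$, we have $\langle\xi_t-\xi'_s,P_t-P'_s\rangle\ge0$. Since $\|x_t-P_t\|\le r^*\|\xi_t\|$, it follows that
$$\langle\xi_t,v_t\rangle-\langle\xi'_s,v_s\rangle\ge-r^*(\|\xi_t\|+\|\xi'_s\|)^2-\|\xi_t\|\|x'_s-x'_t\|-\|\xi'_s\|\|x_s-x_t\|.$$
Multiply by $\pi_{ts}$ and sum. By (3.1), the result is at least
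$$-KE-2\sum_{|t-l|\le KD}\delta_t\delta'_l\ge-KDE.$$
The uncovered parts of the intervals contribute to the inner sum in (3.5) at most
$$\sum_{t\ge\max\{t_0,\,t_1-KD\}}^{t_1-1}(\delta_t+\delta'_t)\|v_t\|\le K\sqrt{DE}\,\big(\|v_{t_1}\|+K\sqrt{DE}\big)$$
in absolute value. Young's inequality now gives (3.4).

*Step 3. A recursive inequality.* Put $S(\tau)=\sum_{n-\tau\le t<n}\delta_t^2$. We show that
$$S(\tau)\le KD\big(S(\tau^{25})-S(\tau)\big)+K/\tau\qquad(\tau\ge2,\ \tau^{25}\le m'-N_*).\tag{3.6}$$
Let $t_1=n-\tau$ and $W=\tau^8$, and let $y$ be the mean of $x_t$ over $t_1-W<t\le t_1$. For $T=T^i_1$ we have $\|x_t-Ty\|^2\le\|x_t-y\|^2+K\rho(x_t)$. The mean of $\|x_t-Ty\|^2-\|x_t-y\|^2$ equals $\|y-Ty\|^2$. Hence (3.3) and the Cauchy–Schwarz inequality give $\rho(y)^2\le KW^{-1/2}$. Summing (3.2), we get
$$\sigma S(\tau)\le\|x_{t_1}-y\|^2+K\tau W^{-1/4}\le\max_{0\le h\le W}\|x_{t_1}-x_{t_1-h}\|^2+K/\tau.$$

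Divide $[t_1-W^3,t_1)$ into $W^2$ intervals of length $W$. On one of them, say $[t_0-W,t_0)$, we have $\sum\delta_t^2\le K/W^2$. Thus $\|x_{t_0}-x_{t_0-h}\|^2\le K/W$ for $h\le W$. Since $\tau+W^3\le\tau^{25}$, inequality (3.4) yields (3.6).

*Step 4. Iteration.* With $\theta=KD/(1+KD)$, (3.6) gives $S(\tau)\le\theta S(\tau^{25})+K/\tau$. Start from $\tau_0=\lceil\log m\rceil$. For large $m$ the inequality can be applied $J\ge c\log\log m$ times. By (3.3),
$$\rho(x_n)^2\le KS(\tau_0)\le K\theta^J+K/\tau_0\le K(\log m)^{-c/D}.\qquad∎$$

For the lower bound take $N=2$ and fix two parameter values, labelled by a sign $s=\pm1$. Each consists of weights $w^1_s,w^2_s\ge0$ with sum $1$, and of $r^1_s=1$ and $r_s^2>0$. Put $\omega^i_s=w^i_sr^i_s$ and assume that
$$(\omega^1_+,\omega^2_+)\ \text{and}\ (\omega^1_-,\omega^2_-)\ \text{are linearly independent.}\tag{3.7}$$
This holds if the weights are fixed and positive while $r^2$ takes two values. It also holds if $r^2$ is fixed while the weights take two values. Choose real numbers $p_i,q_i$ with
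$$\sum_i\omega^i_sp_i=1,\qquad\sum_i\omega^i_sq_i=s\qquad(s=\pm1).\tag{3.8}$$

The idea is as follows. Call an orbit a clock of resolution $\tau$ if its positions at times at least $\tau$ apart are nearly orthogonal. Once the state contains such a clock, one fixed nonlinear monotone operator can imitate different linear operators on different long time intervals. We use this to build a clock of resolution $\tau^{8/9}$, losing only a factor $e^{-K/D}$ in norm. After $O(\log\log m)$ repetitions the resolution is bounded, so the orbit moves at a speed comparable to its norm.

In the rest of this section, constants depend only on the two parameter values. Put $L_j=2^{\lfloor1.1^j\rfloor}$, and write $O_j(X)$ for a quantity of norm at most $K^jX$. Let $\iota=\sqrt{-1}$, let $e\in\mathbb R^2$ be a unit vector, and let $\mathcal R_\nu$ be the rotation of $\mathbb R^2$ through the angle $\nu$. On the real Hilbert space $X=\mathbb C^2\times\mathbb C^2$ define the isometry
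$$U_\nu(z'+\iota z'',f)=(z'+\iota\mathcal R_\nu z'',f),\qquad z',z''\in\mathbb R^2.$$
We use the same symbol for its action on the first component. The next lemma converts a stationary vector into a rotating one.

**Lemma 3.2.** *There is a constant $d_0$ with the following property. Let $j$ be large, let $L=L_j$, and let $d$ be a power of $2$ with $d_0\le d\le2^j$. Then there are skew linear operators $M^1,M^2$ on $X$ and $\zeta>0$ with $|\log\zeta|\le K/d$ such that the following holds.*

*For each $\nu=\pi k/L^9$, $k=1,\dots,L^2$, there are signs $s_0,\dots,s_{L^{10}-1}$, made of consecutive blocks of length $2d$ and sum zero, for which the orbit*
$$(z_0,f_0)=(e,0),\qquad(z_{t+1},f_{t+1})=U_\nu\sum_iw^i_{s_t}(I+r^i_{s_t}M^i)^{-1}(z_t,f_t)$$
*has nonincreasing norm and satisfies:*

(a) *$f_t=O_j(L^{-5})$ and $M^i(I+r^i_{s_t}M^i)^{-1}(z_t,f_t)=\big(O_j(L^{-10}),O_j(L^{-5})\big)$;*
(b) *$z_{L^{10}}=\iota\zeta e+O_j(L^{-1})$.*

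*Proof.* *Step 1. One step.* Let $\Omega=2\pi/d$ and
$$M^i(z,f)=(-q_igf,\ q_igz+\iota p_i\Omega f),$$
where $g=O(L^{-5})$ is fixed in Step 2. These operators are skew, so the norm does not increase. Write $f_t=g\varphi_t$ and $s=s_t$. Inverting the $2\times2$ matrices gives
$$\begin{aligned}z_{t+1}&=U_\nu\big(z_t+g^2(a_sz_t+b_s\varphi_t)\big)+O\big(g^4(1+\|\varphi_t\|)\big),\\ \varphi_{t+1}&=c_s\varphi_t-b_sz_t+O\big(g^2(1+\|\varphi_t\|)\big).\end{aligned}\tag{3.9}$$
The coefficients do not depend on $g$ or $\nu$. We have $a_s=O(1)$ and, by (3.8),
$$b_s=\sum_i\frac{\omega^i_sq_i}{1+\iota r^i_sp_i\Omega}=s+O(d^{-1}),\qquad c_s=\sum_i\frac{w^i_s}{1+\iota r^i_sp_i\Omega}=e^{-\iota\Omega}+O(d^{-2}).$$
Since $\sum_iw^i_s(r^i_sp_i)^2\ge1$, we have $|c_s|\le1-\Omega^2/4$ when $d_0$ is large. Hence $\varphi_t=O(d^2)$. The second component of each $(I+r^i_sM^i)^{-1}(z_t,f_t)$ is therefore $O_j(g)$, and (a) follows.

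*Step 2. One block.* We use two blocks of length $2d$. The *square* block has $d$ plus signs followed by $d$ minus signs. The *alternating* block is $+-+-\cdots$. During a block, $z_t$ changes by $O_j(L^{-7})$. So by (3.9) a block acts by
$$\begin{aligned}z^+&=U_\nu^{2d}z+g^2(E_{11}z+E_{12}\varphi)+O_j(g^2/L),\\ \varphi^+&=E_{21}z+E_{22}\varphi+O_j(1/L).\end{aligned}\tag{3.10}$$
With indices running through the block, the coefficients are
$$E_{22}=(c_+c_-)^d,\qquad E_{12}=\sum_lb_{s_l}\prod_{l'<l}c_{s_{l'}},\qquad E_{21}=-\sum_lb_{s_l}\prod_{l'>l}c_{s_{l'}},$$
$$E_{11}=\sum_la_{s_l}-\sum_{l<l'}b_{s_l}b_{s_{l'}}\prod_{l<l''<l'}c_{s_{l''}}.$$
A product of $l\le2d$ factors $c_s$ equals $e^{-\iota\Omega l}+O(1/d)$. For both blocks, $\sum_ls_le^{\pm\iota\Omega l}=O(1)$. Thus $E_{12},E_{21}=O(1)$. Moreover $1-|E_{22}|\ge c/d$, and
$$E_{11}=-\sum_{l<l'}s_ls_{l'}e^{-\iota\Omega(l'-l-1)}+O(d).$$
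For the alternating block, the double sum is $O(d)$. For the square block, each half contributes $d/(1-e^{-\iota\Omega})$, and the mixed terms sum to zero. Consequently $h=E_{11}+E_{12}E_{21}/(1-E_{22})$ takes the values
$$h_{\rm alt}=O(d),\qquad h_{\rm sq}=\iota d^2/\pi+O(d).$$
Put
$$\mu=\tfrac12\operatorname{Re}(h_{\rm sq}+h_{\rm alt})=O(d),\qquad\vartheta=\tfrac1\pi\operatorname{Im}(h_{\rm sq}-h_{\rm alt})=d^2/\pi^2+O(d).$$
For large $d_0$ we have $\vartheta\ge d^2/20$. Define $g>0$ and $\zeta$ by
$$\frac{g^2L^{10}}{2d}\,\vartheta=\frac\pi2,\qquad\zeta=\exp\frac{\pi\mu}{2\vartheta}.$$

*Step 3. Resonance.* At each time $t\in2d\mathbb Z$, start a square block if $\cos\nu t>0$, and an alternating block otherwise. The type of block changes $O(L^3)$ times.

At the start of each block put $\psi=\varphi-E_{21}z/(1-E_{22})$. By (3.10), $\psi^+=E_{22}\psi+O_j(1/L)$, with an extra term $O_j(1)$ when the type changes. Hence the sum of $\|\psi\|$ over all blocks is $O_j(L^9)$. For $\hat z_t=U_\nu^{-t}z_t$ we obtain
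$$\hat z_{t+2d}=\hat z_t+g^2U_\nu^{-t}\,h\,U_\nu^t\hat z_t+\text{error},\tag{3.11}$$
where the norms of all the errors sum to $O_j(1/L)$.

Now
$$U_\nu^{-t}\,\iota\, U_\nu^t(z'+\iota z'')=-\mathcal R_{\nu t}z''+\iota\mathcal R_{-\nu t}z'.$$
Over a real interval of length $2L^9$, the indicator of $\{\cos\nu t>0\}$ has mean $1/2$, and its product with $\mathcal R_{\pm\nu t}$ has mean $I/\pi$. For the complementary indicator the means are $1/2$ and $-I/\pi$. These functions have total variation $O(\nu L^9)$ on the interval, so sampling on $2d\mathbb Z$ changes their means by $O(d\nu)$. Hence the sampled mean of $U_\nu^{-t}hU_\nu^t$ is $\mu+\iota\vartheta+O_j(1/L)$.

By (3.9), $\hat z_t$ varies by $O_j(1/L)$ on such an interval. By (3.11), each of the $L/2$ consecutive intervals therefore multiplies $\hat z$ by $1+\frac\pi L(\frac\mu\vartheta+\iota)$, up to errors with total norm $O_j(1/L)$. The powers of this factor up to order $L/2$ are bounded, and the last one is $\iota\zeta+O(1/L)$. Since $U_\nu^{L^{10}}=I$, (b) follows. ∎

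**Theorem 3.3.** *Assume (3.7). There are $c,K,D_0>0$ with the following property. Let $\{\alpha_n\}\subset[0,1]$ tend to $0$, let $m\ge3$ and $D\ge D_0$, and let initial signs $s_0,\dots,s_{n_0-1}$ be prescribed. Then there exist:*

- *an index $n\ge n_0+m$ and further signs $s_{n_0},\dots,s_{n-1}$;*
- *a finite-dimensional space $H=C$ and a point $u=x_0\neq0$;*
- *a $1$-inverse strongly monotone $A$ and a bifunction $F$ with $0\in VI(C,A)\cap EP(F)$,*

*such that the following holds. Run (1.3) with $T^1=I-A$, with $T^2$ the resolvent of $F$, and with the parameter value $s_k$ at step $k$. Then the steps $n-m,\dots,n-1$ are $D$-balanced and have $\alpha_k\le1/m$, and*
$$\rho(x_n)^2\ge c\|u\|^2(\log m)^{-K/D}.$$

*Proof.* Fix a large constant $j_0$. We may then use, for $l>j\ge j_0$ and $a\ge1$,
$$L_l^8\le L_{l-1}^9,\qquad O_l(L_l^{-a})\le L_j^{-13a/12}.\tag{3.12}$$

*Step 1. The schedule.* Let $d$ be the largest power of $2$ with $2d\max_i|\omega^i_+-\omega^i_-|\le D$. Choose $D_0$ so that $d\ge d_0$. Let $J_m>j_0$ be the least index with $L_{J_m}^{12}\ge m$. Then $J_m\le K+K\log\log m$. Put
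$$d_j=\min\{d,2^j\}\quad(j\le J_m),\qquad d_j=2^j\quad(j>J_m).$$
Take $J>J_m$ very large, with $L_J>n_0$.

Define $\Lambda_0=0$ and $\Lambda_{t+1}=(1-\alpha_t)\Lambda_t+1$. This sequence is unbounded because $\alpha_t\to0$. Let $t^*$ be the first time at which $\Lambda_{t^*}\ge L_J^{13}$, and put $t_0=t^*-3L_J^{12}$. Since $t^*\ge L_J^{13}$, we have $t_0\to\infty$ as $J\to\infty$. Also
$$L_J^{13}\le\Lambda_{t_0}\prod_{t_0\le t<t^*}(1-\alpha_t)+3L_J^{12}.$$
Consequently
$$\Lambda_{t_0}\le L_J^{13},\qquad\sum_{t_0\le t<t^*}\alpha_t=O(1/L_J).\tag{3.13}$$

Write $S_t=\sum_{k<t}s_k$, and continue the signs as follows.

1. On $[n_0,t_0)$ the signs alternate.
2. From $t_0$ they equal $+1$, until the first time $t_1$ with $S_{t_1}=L_J^8$.
3. They alternate again until $t_2=t_1+L_J^9$.
4. Then come the *stages* $j=J,J-1,\dots,j_0$. Stage $j$ consists of $L_j^2$ *periods* of length $L_j^{10}$. Its $k$-th period uses the signs of Lemma 3.2 for $d_j$ and $\nu_k=\pi k/L_j^9$.

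The last stage ends before $t^*$. Within the stages $j\le J_m$, every sum of consecutive signs has modulus at most $2d$. So these stages together form a $D$-balanced run.

*Step 2. The reference orbit.* Let $H_*=\mathbb Re_*\oplus\mathbb R^Q$, where $Q=3t^*$ and $\|e_*\|=1$. Let $U_*$ fix $e_*$ and shift $\mathbb R^Q$ cyclically. Let $v\in\mathbb R^Q$ be a normalized tent function with a support of $L_J^9-1$ consecutive coordinates, so that $\|U_*v-v\|=O(L_J^{-9})$.

With $g_*=\pi/(2L_J^8)$, define a skew operator $\mathcal B$ by $\mathcal Be_*=-g_*v$, $\mathcal Bv=g_*e_*$, and $\mathcal B=0$ on $\{e_*,v\}^\perp$. Put
$$z^*_t=e^{-S_t\mathcal B}e_*\quad(t\le t_1),\qquad z^*_t=e^{-(S_t-S_{t_1})\mathcal B}U_*^{t-t_1}v\quad(t\ge t_1).$$
The two formulas agree at $t_1$. For $t\ge t_2$ we have $z^*_t=U_*^{t-t_1}v$, which is orthogonal to $e_*$ and $v$. A first-order expansion of the exponentials gives
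$$z^*_{t+1}-U_*z^*_t+s_t\mathcal Bz^*_t=\begin{cases}O(L_J^{-16}),&t<t_0\ \text{ or }\ t_1\le t<t_2,\\O(L_J^{-9}),&t_0\le t<t_1,\\0,&t\ge t_2.\end{cases}\tag{3.14}$$
Here we used $|S_t|\le L_J$ for $t\le t_0$, and $|S_t-S_{t_1}|\le1$ on $[t_1,t_2]$.

For each stage let $H_j=X^{L_j^2}$ and $U_j=\bigoplus_kU_{\nu_k}$. Define $z^j_t\in H_j$ by prescribing its $k$-th component:

- before the $k$-th period of stage $j$, it equals $L_j^{-1}(e,0)$;
- during that period, it is $L_j^{-1}$ times the orbit of Lemma 3.2;
- afterwards, it evolves under $U_{\nu_k}$.

The norm of $z^j_t$ does not increase. It starts at $1$ and, by Lemma 3.2(b), ends at a value of at least $e^{-K/d_j}$.

In the real Hilbert tensor product $H_0=H_*\otimes H_J\otimes\dots\otimes H_{j_0}$, put
$$y_t=R\,z^*_t\otimes z^J_t\otimes\dots\otimes z^{j_0}_t,\qquad U=U_*\otimes U_J\otimes\dots\otimes U_{j_0},$$
where $R$ is chosen so that the final norm of $y_t$ is $1$. Then $\|y_t\|\le K^j$ from the start of stage $j$ onward, $R\le K^J$, and
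$$R\le\exp\Big(K\sum_j1/d_j\Big)\le K(\log m)^{K/D}.\tag{3.15}$$

*Step 3. Correlations.* Put
$$\Gamma_j(t,t')=R^2\langle z^*_t,z^*_{t'}\rangle\prod_{l>j}\langle z^l_t,z^l_{t'}\rangle.$$
We claim that, if $t$ is not earlier than the start of stage $j$, then
$$\Gamma_j(t,t')=O_j(1)\ \text{ for all }t',\qquad|\Gamma_j(t,t')|\le L_j^{-1}\ \text{ if }|t-t'|\ge L_j^9.\tag{3.16}$$
Let $\tau=|t-t'|$. If $\tau<L_j^9$, then either $j=J$ or $t'$ is not earlier than stage $j+1$, and the norm bounds suffice. If $\tau\ge L_J^9$, then $\langle z^*_t,z^*_{t'}\rangle=0$.

In the remaining case, (3.12) provides $l>j$ with $L_l^8\le\tau<L_l^9$. Both times then come after the start of the last period of stage $l$. Lemma 3.2 gives
$$\langle z^l_t,z^l_{t'}\rangle=\zeta^2L_l^{-2}\sum_{k<L_l^2}\cos\frac{\pi k\tau}{L_l^9}+O_l(L_l^{-1}).$$
The cosine sum has modulus at most $L_l^9/\tau\le L_l$. The other factors of $\Gamma_j$, including $R^2$, have product $O_l(1)$. Now (3.12) proves (3.16).

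*Step 4. Almost monotone data.* For $t<t_2$ let $M^i_t=0$. For $t$ in period $k$ of stage $j$, let $M^i_t$ act as the operator $M^i$ of Lemma 3.2 on the $k$-th component of $H_j$, and as zero on its other components. Extend $M^i_t$ and $\mathcal B$ to $H_0$ by tensoring with identities. Abbreviate $r^i_t=r^i_{s_t}$, and likewise for $w$ and $\omega$. Define
$$\hat\xi^i_t=M^i_t(I+r^i_tM^i_t)^{-1}y_t,\qquad\ell_t=(I-U)\Big(y_t-\sum_i\omega^i_t\hat\xi^i_t\Big),$$
$$\xi^i_t=\hat\xi^i_t+p_i\ell_t+q_i\mathcal By_t,\qquad P^i_t=y_t-r^i_t\xi^i_t.$$
By (3.8),
$$\sum_iw^i_tP^i_t=U\sum_iw^i_t(I+r^i_tM^i_t)^{-1}y_t-s_t\mathcal By_t.$$
Hence $\Delta_t=y_{t+1}-\sum_iw^i_tP^i_t$ has $R$ times the norm of the left side of (3.14). In particular, $\Delta_t=0$ for $t\ge t_2$.

We verify (2.2) for each $i$, omitting the superscript. For every $y$ we have $\langle(I-U)y,y\rangle=\frac12\|(I-U)y\|^2$ and $\langle\mathcal By,y\rangle=0$. With $\hat P_t=y_t-r_t\hat\xi_t$, it follows that, for $t'<t$,
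$$\langle\xi_t-\xi_{t'},P_t-P_{t'}\rangle=\langle\hat\xi_t-\hat\xi_{t'},\hat P_t-\hat P_{t'}\rangle+O\big(V_t(V_t+V'_t)\big).\tag{3.17}$$
Here $V_t$ bounds all $\|\ell_{t'}\|$ and $\|\mathcal By_{t'}\|$ with $t'\le t$, and $V'_t$ bounds all $\|\hat\xi^i_{t'}\|$ with $t'\le t$. Since $\hat\xi_t=M_t\hat P_t$ and $M_t$ is skew, we also get $\langle\xi_t,P_t\rangle=O(V_t(V_t+V_t'))$.

For $t<t_2$ we have $V'_t=0$ and $V_t=O(RL_J^{-8})$. So we may take $\varepsilon_t=KR^2L_J^{-16}$.

Now let $t$ lie in stage $j$, and write $L=L_j$. We have $\|I-U_l\|\le\pi L_l^{-7}$, and the factors whose stages have not begun are fixed by their $U_l$. Together with Lemma 3.2(a) and (3.12), this gives $V_t=O_j(L^{-7})$ and $V'_t=O_j(L^{-6})$. So the remainder in (3.17) is $O_j(L^{-13})$.

If $t'$ lies in the same period as $t$, the main term of (3.17) vanishes by skewness. Otherwise it equals
$$-\langle\hat\xi_t,y_{t'}\rangle-\langle\hat\xi_{t'},y_t\rangle+(r_t+r_{t'})\langle\hat\xi_t,\hat\xi_{t'}\rangle.\tag{3.18}$$
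At all times, each component of $z^j$ has the form $L^{-1}(O(1),O_j(L^{-5}))$. By Lemma 3.2(a), therefore,
$$|\langle\hat\xi_t,y_{t''}\rangle|\le|\Gamma_j(t,t'')|\,O_j(L^{-12})\qquad\text{for every }t''.\tag{3.19}$$
We estimate the three terms of (3.18) in turn.

- By (3.16) and (3.19), the first term is $O_j(L^{-13})$ unless $t-t'<L^9$. In that case $t$ is among the first $L^9$ steps of its period, and the term is $O_j(L^{-12})$.
- The second term obeys the same bounds if $t'$ lies in stage $j$. If $t'$ lies in a stage $l>j$, it is $O_l(L_l^{-12})\le L^{-13}$. It vanishes if $t'<t_2$.
- The third term vanishes if $t'<t_2$. It also vanishes if $t'$ lies in stage $j$, because different components of $H_j$ are orthogonal. If $t'$ lies in a stage $l>j$, it is $O_j(L^{-6})\,O_l(L_l^{-6})=O_j(L^{-25/2})$.

Thus (2.2) holds with $\varepsilon_t=O_j(L^{-12})$ on a fraction $1/L$ of the stage, and with $\varepsilon_t=O_j(L^{-25/2})$ on the rest. The stage has $L^{12}$ steps, so
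$$\sum_{t\text{ in stage }j}\varepsilon_t=O_j(L_j^{-1/2}).\tag{3.20}$$

*Step 5. The true orbit.* Lemma 2.4 gives inverse strongly monotone operators $\mathcal M_1,\mathcal M_2$, both vanishing at $0$, on one finite-dimensional space $H\supset H_0$. Put
$$A=I-(I+\mathcal M_1)^{-1},\qquad F(x,y)=\langle\mathcal M_2x,y-x\rangle,\qquad u=x_0=y_0.$$
Then $A$ is $1$-inverse strongly monotone, $\|u\|=R$, and $\|x_t\|\le R$ for all $t$. Convexity and (2.3) give
$$\|x_{t+1}-y_{t+1}\|^2\le(1-\alpha_t)\|x_t-y_t\|^2+\alpha_t\|u-y_{t+1}\|^2+K\varepsilon_t+KR\|\Delta_t\|.$$
For $t<t_0$ we have $\|u-y_{t+1}\|=O(RL_J^{-7})$. By induction and (3.13),
$$\|x_{t_0}-y_{t_0}\|^2\le KR^2\big(L_J^{-14}+L_J^{-16}\Lambda_{t_0}\big)\le KR^2L_J^{-3}.$$
For later times we sum, using (3.13), (3.14), (3.20) and $t_1-t_0\le2L_J^8$. Since $R\le K^J$ and $j_0$ is large, we obtain
$$\|x_t-y_t\|^2\le KR^2/L_J+\sum_{j\ge j_0}O_j(L_j^{-1/2})\le1/100.$$

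By (3.16), the values of $y_t$ at the two ends of stage $j_0$ are at least $1$ apart. The corresponding values of $x_t$ are therefore at least $4/5$ apart. On the other hand,
$$\|x_{t+1}-x_t\|\le K\rho(x_t)+2R\alpha_t,$$
and the terms $2R\alpha_t$ of this stage sum to $O(R/L_J)$. The length $L_{j_0}^{12}$ of the stage is a constant. Hence $\rho(x_n)\ge c$ for some $n$ in stage $j_0$.

The $m$ steps before $n$ lie in the stages $j\le J_m$, so they are $D$-balanced. For large $J$ they also satisfy $\alpha_k\le1/m$. Inequality (3.15) completes the proof. ∎

**Corollary 3.4.** *Fix $\alpha_n\to0$ and two parameter values with positive weights satisfying (3.7). Let $\mathcal W(m,D)$ be the supremum of $\rho(x_n)^2/R^2$ over:*

- *all problems with $T^1$ firmly nonexpansive and $T^2$ a resolvent;*
- *all sign sequences and all $n\ge m$ such that the $m$ steps before $n$ are $D$-balanced and have $\alpha_k\le1/m$.*

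*Then*
$$c(\log m)^{-K/D}\le\mathcal W(m,D)\le K(\log m)^{-c/D}\qquad(m\ge3,\ D\ge D_0).$$
*In particular, for $D_m\ge D_0$, we have $\mathcal W(m,D_m)\to0$ if and only if $D_m=o(\log\log m)$.*

*Proof.* Combine Theorems 3.1 and 3.3. ∎

**Remark 3.5.** If $\alpha_n\equiv0$, the example may be restarted at step $n-m$, so that its entire run is $D$-balanced. With an anchor, our lower bound uses earlier steps that are not $D$-balanced.

## 4. Application

### 4.1. The combination of variational inequalities

**Theorem 4.1.** *Consider the iteration (1.2).*

(1) *Assume (i)–(vi) of Theorem 1.1. Suppose that $r_n=r_n'+r_n''$, where $r'_{n+1}-r'_n\to0$ and $\sum r''_n$ has bounded partial sums. Then there is a uniform rate.*

(2) *Let $N=1$ and $\lambda=\eta=1$. Let $\alpha_n\le1/2$ be any sequence satisfying (i) and (vi), let $\beta_n=\gamma_n=(1-\alpha_n)/2$, and let $0<r_-<r_+$. Then some sequence $r_n\in\{r_-,r_+\}$ has no uniform rate, although (i)–(vi) hold.*

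*Proof.* (1) By (i) and (vi), the weights in the form (1.3) converge, and by (ii) and (iii) they are bounded below. Let $D=1+4\sup_n|\sum_{k<n}r''_k|$. For each fixed $m$ and all large $n$, the $m$ steps before $n$ are $D$-balanced and have $\alpha_k\le1/m$. How large $n$ must be depends only on the parameters. Apply Theorem 3.1 and let $m\to\infty$.

(2) Take $A=B$. The two parameter values satisfy (3.7). Apply Theorem 3.3 repeatedly with $m=3$ and $D=D_0$, each time prescribing all the signs already chosen. This produces one sequence $\{r_n\}$ and infinitely many indices $n$, for each of which some problem has $\rho(x_n)\ge cR$. ∎

### 4.2. Strictly pseudo-contractive mappings in changing order

Let $S_1,\dots,S_N:C\to C$ have a common fixed point and be $\kappa$-strictly pseudo-contractive. This means that (1.1) holds with $-\sigma$ replaced by $\kappa\in[0,1)$. For $0<\lambda<1-\kappa$, the mapping $T^i=(1-\lambda)I+\lambda S_i$ is averaged with $\sigma=\min\{1,(1-\kappa-\lambda)/\lambda\}$. Consider
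$$x_{n+1}=\alpha_nu+(1-\alpha_n)T^{i_n}x_n,\tag{4.1}$$
where each sweep $(i_{kN},\dots,i_{kN+N-1})$ is an arbitrary permutation of $1,\dots,N$.

**Theorem 4.2.** (1) *If $0\le\alpha_n\le1/(n+1)$, then $\rho(x_n)^2\le KR^2(\log n)^{-c}$ for $n\ge3$, where $c,K>0$ depend only on $N,\kappa,\lambda$.*

(2) *Let $\alpha_n\equiv0$, $\kappa=0$ and $\lambda=1/2$. There are absolute constants $c,K,N_0$ such that, for all $N\ge N_0$ and $m\ge3$, some finite-dimensional problem and some permutations give*
$$\rho(x_n)^2\ge cR^2(\log m)^{-K/N}\qquad\text{for some }n\ge m.$$

*Proof.* (1) In an interval of length $l$, the number of occurrences of each index differs from $l/N$ by less than $2$. Apply Theorem 3.1 with $D=4$, $w_*=1$, $N_*=2N$ and $m=\lfloor n/2\rfloor$. Small $n$ are covered by $\rho(x_n)\le2R$.

(2) Use the construction of Theorem 3.3 with the weights $(1,0)$ and $(0,1)$, with $r^2_\pm=1$, and with $D=N$. Then $d$ is the largest power of $2$ with $2d\le N$. Both mappings are firmly nonexpansive, so each has the form $(I+S)/2$ with $S$ nonexpansive.

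Restart at the beginning of stage $J_m$. All later blocks are dyadic intervals whose lengths divide $2d$. So each successive group of $2d$ steps uses each mapping $d$ times, and an incomplete last group can be completed in the same way. Take $d$ copies of each mapping and $N-2d$ copies of the identity, and append the identities to each group. ∎

## 5. Examples

In both examples we use (1.2) with $\alpha_n=1/(n+2)$ and $\beta_n=\gamma_n=(1-\alpha_n)/2$. We apply Theorem 3.1 with $m=\lfloor n/2\rfloor$.

**Example 5.1.** Let $\theta\in(0,1)$ be irrational and let $r_n=1+\lfloor(n+1)\theta\rfloor-\lfloor n\theta\rfloor$. This sequence is not periodic, and $r_{n+1}-r_n\not\to0$. Every run is $1$-balanced. Hence $\rho(x_n)^2\le KR^2(\log n)^{-c}$, with constants independent of $\theta$.

**Example 5.2.** Let $\{r_n\}$ consist of consecutive blocks, each containing the values $1$ and $2$ equally often and in any order. Suppose that the block containing $n$ has length $O(\sqrt{\log\log n})$. Then $\rho(x_n)^2\le KR^2\exp(-c\sqrt{\log\log n})$ for large $n$.

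**Conclusion**

1. Under the conditions of Theorem 3.1, balance can replace bounded variation as the source of a uniform rate. The worst-case rate is then logarithmic, and it disappears when the imbalance over $m$ steps reaches the order $\log\log m$.
2. The exponent of the logarithm is determined only up to a constant factor. We prove no lower bound for $D<D_0$ or in a fixed dimension.
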